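# Black-Box Certification with the Best Smoothing Distribution: Sharp Bounds for $\ell_q$ Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Ye, Gong, Zhu and Liu gave a dual formula for the robustness certificate of a given smoothing distribution, and proved it tight when one perturbation is worst for every dual variable. We drop this assumption and optimize the certificate over all distributions. For $\ell_q$ attacks with $2\le q\le\infty$, every distribution is matched, up to an error vanishing with the dimension $d$, by a Gaussian scale mixture. Under a second-moment budget, this gives an explicit formula for the limiting optimal certificate. Gaussian noise has asymptotically optimal radius exactly when the class probability $p$ is at most $p_*\approx0.99903$. Above $p_*$, an explicit mixture beats it in every dimension, by a factor tending to $\sqrt2$ as $p\to1$. Below $p_*$, the best dual $\ell_2$ radius is $1+(\Phi^{-1}(p)-\sqrt3)^2/(4d)+o(1/d)$ times the Gaussian radius, and we give a distribution attaining it.

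## 1 Introduction

Randomized smoothing certifies a classifier from one number: the probability $p$ that it answers correctly under added noise. Cohen et al. [2] found the exact certificate for Gaussian noise. The main theorem of Zhang et al. [1, Theorem 1] gives a dual lower bound for general noise, which is exact under an assumption on the worst perturbation. They used it to argue that Gaussian noise is suboptimal in high dimension, and proposed new distributions for $\ell_1$, $\ell_2$ and $\ell_\infty$ attacks.

When that assumption holds, the bound cannot be raised for the given noise and the given $p$. What remains open is how large the certificate can be when the noise is chosen freely. An answer must also cover distributions that violate the assumption, since their true certificate can exceed the dual bound.

**Our Contributions** We compare distributions at equal $p$ and equal second-moment budget.

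- We bound the exact certificate of every Borel distribution by that of a Gaussian scale mixture, for all $q\in[2,\infty]$ (Theorem 1). No density, symmetry or moment assumption is needed.
- We show that the optimized primal and dual values have the same explicit limit (Theorem 2). This gives the sharp constant in the $d^{1/q-1/2}$ barrier, and the exact range of $p$ in which Gaussian noise is asymptotically optimal.
- For the dual $\ell_2$ bound and $p<p_*$, we find the optimal term of order $1/d$ and a distribution attaining it (Theorem 3).
- We show that the restriction $q\ge2$ is necessary (Proposition 2).

## 2 Related Works

**Randomized Smoothing** Certificates for general noise were developed in [1, 3, 4]. Yang et al. [4] and Blum et al. [5] showed that, for any noise, the $\ell_q$ radius has order at most $d^{1/q-1/2}$ times the noise level when $q\ge2$. Related bounds hold for product and symmetric noise [6, 7]. These works do not determine the optimal constant over all distributions. Shu et al. [8] showed that one family of spherical distributions has the Gaussian radius in the limit. Certificates that use more information than $p$, such as [9], are outside our scope.

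**Optimal Additive Noise** Dong, Su and Zhang [10] proved Gaussian optimality in differential privacy within a class of regular log-concave distributions. The closest work is by Wei, Bienstock and Polychroniadou [11]. For $\ell_2$ sensitivity, they prove that Gaussian noise is asymptotically optimal among all additive $(\varepsilon,\delta)$-private mechanisms when $\delta$ is small enough. Their Lemmas 3.1 and 3.3 give essentially our Theorem 1(II) with an $o(1)$ error, and they leave the rate open. Our $\ell_2$ proofs share their use of radius-dependent tests and supporting lines.

Their reduction averages over rotations. That does not preserve an $\ell_\infty$ ball, and it controls only the dual bound. We treat the exact certificate, every $q\ge2$, and the regime where Gaussian noise loses. For $q=2$ we also obtain the rate and its sharp coefficient. An atom at the origin, which our optimizer can have, also appears in the one-dimensional work [12].

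## 3 Black-box Certification with Arbitrary Noise

### 3.1 Background

Let $\pi$ be a Borel probability measure on $\mathbb R^d$, let $Z\sim\pi$, and let $\pi_\delta$ be the law of $Z+\delta$. A classifier is a Borel function $f:\mathbb R^d\to[0,1]$, and $\pi f=\mathbb Ef(Z)$. We place the test point at the origin. We write $|\cdot|$ for the Euclidean norm, $\phi$ and $\Phi$ for the standard normal density and distribution function, and $C$ for absolute constants.

For a nonempty perturbation set $\mathcal B$, the **exact certificate** is
$$\mathcal L_\pi(p,\mathcal B)=\inf_{\delta\in\mathcal B}\ \inf_{f:\,\pi f=p}\pi_\delta f .$$
The **dual bound** of [1] is
$$\mathcal D_\pi(p,\mathcal B)=\sup_{\lambda\ge0}\Big\{\inf_{\delta\in\mathcal B}O_\lambda(\pi,\delta)-\lambda(1-p)\Big\},\qquad O_\lambda(\pi,\delta)=\inf_f\{\pi_\delta f+\lambda(1-\pi f)\}.$$
In their notation, $O_\lambda=\lambda-\mathbb D_{\mathcal F_{[0,1]}}(\lambda\pi\|\pi_\delta)$. Note that $0\le O_\lambda\le\min(1,\lambda)$. Standard convex duality relates the two quantities.

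**Proposition 1.** *On $(0,1)$, $\mathcal D_\pi(\cdot,\mathcal B)$ equals the greatest convex minorant of the function $\mathcal L_\pi(\cdot,\mathcal B)$ on $[0,1]$. The two agree if $\mathcal B$ is a single point. For every $f$ and every $\delta\in\mathcal B$,*
$$\mathcal L_\pi(p,\mathcal B)\le\pi_\delta f+\frac{(p-\pi f)_+}{1-p}.\tag{1}$$

The gap can be positive. Let $\pi$ put mass $2/3$ at $0$ and $1/3$ at $1$, and let $\mathcal B=\{\pm1\}$. Then $\mathcal L_\pi=\min\{2(p-\frac23)_+,\frac12(p-\frac13)_+\}$. At $p=7/9$ this gives $\mathcal L_\pi=2/9$ and $\mathcal D_\pi=1/9$.

### 3.2 Comparison with Gaussian Scale Mixtures

For $q\in[2,\infty]$ and $r>0$, put
$$\mathcal B_q(r)=\{\delta:\|\delta\|_q\le r\,d^{1/q-1/2}\},\qquad\text{so that}\quad\mathcal B_\infty(r)\subseteq\mathcal B_q(r)\subseteq\mathcal B_2(r).$$
For $v>0$ and $\lambda=e^\ell$, define
$$\mu=\frac r{\sqrt v},\qquad a=a(\mu)=\frac\mu2+\frac\ell\mu,\qquad h_\lambda(v)=\Phi(a-\mu)+\lambda\Phi(-a).$$
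Set $h_\lambda(0)=0$ and $h_0\equiv0$. By the Neyman–Pearson lemma, $h_\lambda(v)=O_\lambda(\mathcal N(0,vI),\delta)$ when $|\delta|=r$. For a random variable $V\ge0$, let
$$\mathcal G_V(p,r)=\sup_{\lambda\ge0}\{\mathbb Eh_\lambda(V)-\lambda(1-p)\}.$$
Finally, let $e_d=d^{-1/3}(\log d)^{3/2}$.

**Theorem 1.** *Let $d\ge2$, $p\in(0,1)$, $r>0$ and $q\in[2,\infty]$. Let $Z\sim\pi$ be arbitrary, and put $V=|Z|^2/d$.*

*I) **(Exact certificate)***
$$\mathcal L_\pi(p,\mathcal B_q(r))\le\mathcal G_V(p,r)+\frac{Ce_d}{1-p}.$$

*II) **(Dual bound for $\ell_2$)***
$$\mathcal D_\pi(p,\mathcal B_2(r))\le\mathcal G_V(p,r)+\frac{10}{(1-p)d}.$$

*III) **(Attainment)** The scale mixture $\pi'=\mathbb E\,\mathcal N(0,VI)$ satisfies*
$$\mathcal L_{\pi'}(p,\mathcal B_q(r))\ge\mathcal D_{\pi'}(p,\mathcal B_q(r))\ge\mathcal G_V(p,r).$$

**Remark** At a given $p$, shaping the level sets of the noise gains nothing in the limit, even against $\ell_\infty$ attacks. This applies in particular to the mixed-norm family of [1].

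All proofs are in Appendix A. Part I is the main difficulty. Since $\mathcal L_\pi$ need not be convex in $p$, a classifier that is bad on average over perturbations is not enough. We need one vertex of the cube and one classifier for which both $\pi f$ and $\pi_\delta f$ are controlled. We obtain them by projecting the noise onto a section of a small cube. This removes large coordinates and strong correlations, while keeping almost all of the shift.

### 3.3 Trade-off Between Noise Level and Robustness

Let $\mathcal P_d$ be the set of distributions with $\mathbb E|Z|^2\le d$. A budget $\sigma^2d$ multiplies all radii below by $\sigma$. Define
$$\Psi(p,r)=\max_{1-p\le w\le1}\ w\,\Phi\Big(\Phi^{-1}\Big(1-\frac{1-p}w\Big)-r\sqrt w\Big).$$

**Theorem 2 (Strong duality at the optimum).** *For $d,p,r,q$ as in Theorem 1,*
$$\Psi(p,r)\le\sup_{\pi\in\mathcal P_d}\mathcal D_\pi(p,\mathcal B_q(r))\le\sup_{\pi\in\mathcal P_d}\mathcal L_\pi(p,\mathcal B_q(r))\le\Psi(p,r)+\frac{Ce_d}{1-p}.$$
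*For a maximizing $w$, the first inequality is witnessed by the noise that is $\mathcal N(0,I/w)$ with probability $w$ and zero otherwise.*

For $p>1/2$, let $\rho_q(\pi)=\sup\{r:\mathcal L_\pi(p,\mathcal B_q(r))>1/2\}$, with $\sup\emptyset=0$. The certified $\ell_q$ radius is $d^{1/q-1/2}\rho_q(\pi)$. Standard Gaussian noise has $\rho_q=\Phi^{-1}(p)$ [2].

**Corollary 1.** *For $p\in(1/2,1)$, uniformly in $q\in[2,\infty]$ as $d\to\infty$,*
$$R(p)\le\sup_{\pi\in\mathcal P_d}\rho_q(\pi)\le R(p)+o(1),\qquad R(p)=\max_{1/2<w\le1}\frac{\Phi^{-1}\big(1-\frac{1-p}w\big)-\Phi^{-1}\big(\frac1{2w}\big)}{\sqrt w}.$$
*Let $z_*\approx3.099$ be the unique solution of*
$$z=\frac1{\phi(0)}+\frac{2\Phi(-z)}{\phi(z)},$$
*and let $p_*=\Phi(z_*)$. Then $R(p)=\Phi^{-1}(p)$ for $p\le p_*$, and $R(p)>\Phi^{-1}(p)$ for $p>p_*$. As $p\to1$, $R(p)/\Phi^{-1}(p)\to\sqrt2$.*

For example, at $p=1-10^{-6}$ the choice $w=3/4$ gives radius about $4.92$ in every dimension. Gaussian noise gives about $4.75$.

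## 4 Further Improvements on Gaussian Smoothing

### 4.1 $\ell_2$ Region Certification and the Best Shell Thickness

Below $p_*$, any gain over Gaussian noise vanishes with the dimension. For the dual $\ell_2$ bound we can compute it. For fixed $\gamma>0$, consider
$$\pi^\gamma(x)\propto|x|^{-k}\exp\Big(-\frac{|x|^2}{2\gamma}\Big),\qquad k=d\,(1-1/\gamma).$$
This is the $\ell_2$ family of [1], extended to real and possibly negative $k$. Under $\pi^\gamma$, the variable $V=|Z|^2/d$ has a gamma law with mean $1$ and variance $2\gamma/d$. Define $\rho^{\rm dual}(\pi)$ in the same way as $\rho_2(\pi)$, with $\mathcal D$ in place of $\mathcal L$.

**Theorem 3.** *Fix $p\in(1/2,p_*)$ and let $z=\Phi^{-1}(p)$. As $d\to\infty$:*

*I) For every fixed $\gamma>0$,*
$$\rho^{\rm dual}(\pi^\gamma)=z\Big(1+\frac{(1-\gamma)(3-z^2/\gamma)}{4d}\Big)+o(1/d).$$

*II) The choice $\gamma=z/\sqrt3$ is optimal to this order among all distributions:*
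$$\sup_{\pi\in\mathcal P_d}\rho^{\rm dual}(\pi)=z\Big(1+\frac{(z-\sqrt3)^2}{4d}\Big)+o(1/d).$$

*Both formulas also hold for the exact radius $\rho_2$, if the supremum is restricted to rotation-invariant $\pi$.*

**Remark** Zhang et al. recommend a thicker shell than the Gaussian one, that is, $k>0$. At equal $p$ and second moment, the optimal $k$ is positive only for $p>\Phi(\sqrt3)\approx0.958$. For smaller $p$, a thinner shell is better. With their CIFAR-10 parameters $d=3072$ and $k=500$, the relative correction displayed in part I is below $10^{-4}$ in absolute value. Changing the noise can also change $p$ for a particular network, and our results do not constrain that effect.

### 4.2 $\ell_q$ Region Certification for $q<2$

Uniform noise is known to help against $\ell_1$ attacks [4]. A dimension-free gain near $p=1/2$ in fact exists for every $q<2$.

**Proposition 2.** *For each $q\in[1,2)$ there is a symmetric distribution function $F$ of variance one with the following properties. In every dimension, i.i.d. noise with law $F$ certifies all $\delta$ with $\|\delta\|_q<F^{-1}(p)$. Moreover, $\lim_{p\downarrow1/2}F^{-1}(p)/\Phi^{-1}(p)>1$.*

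## 5 Conclusion

We determined the limiting optimum of the certification problem of [1] over all noise with a given second-moment budget, for every $q\ge2$. For the dual $\ell_2$ bound below $p_*$, we also found the optimal $1/d$ term. We do not claim that the rate $e_d$ is sharp. The $1/d$ term of the exact certificate without rotation invariance remains open, as does the optimal constant for $q<2$.

## Appendix A Proofs

### A.1 Proof for Proposition 1

Fix $\delta$ and let $\beta(p)=\inf\{\pi_\delta f:\pi f=p\}$. Mixing classifiers shows that $\beta$ is convex, and scaling them shows that it is nondecreasing. It takes values in $[0,1]$, so it has a subgradient $\lambda\in[0,1/(1-p)]$ at $p$.

We have $O_\lambda=\inf_{p'}\{\beta(p')+\lambda(1-p')\}$. For this $\lambda$ and every $f$, it follows that
$$\beta(p)=O_\lambda-\lambda(1-p)\le\pi_\delta f+\lambda(p-\pi f).$$
This proves (1) and the single-point case.

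In general, $\inf_\delta O_\lambda=\inf_{p'}\{\mathcal L_\pi(p',\mathcal B)+\lambda(1-p')\}$. So $\mathcal D_\pi$ is the supremum of the nondecreasing affine minorants of $\mathcal L_\pi$. The greatest convex minorant is nonnegative and vanishes at $0$, so it is nondecreasing. It therefore equals this supremum on $(0,1)$. ∎

### A.2 Proof for Theorem 1

Differentiating in $b$ shows that
$$h_\lambda(v)=\min_b\{\Phi(b-\mu)+\lambda\Phi(-b)\},\quad\text{with minimizer }b=a.\tag{2}$$
In particular, $h_\lambda(v)$ is strictly decreasing in $r$ when $\lambda,v>0$.

#### A.2.1 Proof for (I)

Let $\varepsilon$ be uniform on $\{\pm1\}^d$ and let $G$ be standard normal, independent of each other and of everything else. We need three lemmas. The first uses a standard energy-increment argument.

**Lemma 1.** *Let $\Theta$ be a random vector with $|\Theta|\le1$, and let $\eta>0$. There is a subspace $S$ with $\dim S\le\eta^{-2}$ such that the nearest-point projection $\Pi$ onto $S^\perp\cap[-\eta,\eta]^d$ satisfies $\mathbb E\langle\Pi\Theta,u\rangle^2\le\eta^2$ for all unit vectors $u$.*

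*Proof.* Start with $S=\{0\}$. If some $u$ violates the conclusion, we may take $u\in S^\perp$. Add it to $S$ and call the new projection $\Pi'$. The new convex set lies inside the old one and is orthogonal to $u$. Hence
$$|\Theta-\Pi'\Theta|^2\ge|\Theta-\Pi\Theta|^2+|\Pi\Theta-\Pi'\Theta|^2\ge|\Theta-\Pi\Theta|^2+\langle\Pi\Theta,u\rangle^2.$$
So $\mathbb E|\Theta-\Pi\Theta|^2\in[0,1]$ grows by more than $\eta^2$ at each step, and there are at most $\eta^{-2}$ steps. ∎

**Lemma 2.** *Let $\eta=d^{-1/3}$, and let $S$ and $\Pi$ be as above. With probability at least $3/4$ over $\varepsilon$,*
$$\langle\varepsilon,\Pi(x+t\varepsilon)-\Pi x\rangle\ge td\,(1-C\eta\log d)$$
*for all $x$ and $t>0$ with $|x|\le2$ and $|x+t\varepsilon|\le2$.*

*Proof.* The vector $N(x)=x-\Pi x$ lies in the normal cone of the polytope at $\Pi x$. It thus lies in the span of $S$ and the coordinate vectors with $|(\Pi x)_i|=\eta$. There are at most $4\eta^{-2}$ such coordinates, since $|\Pi x|\le2$. So $\Delta=N(x+t\varepsilon)-N(x)$ lies in $S+\mathbb R^J$ for some set $J$ of at most $8\eta^{-2}$ coordinates. Let $P_J$ be the orthogonal projection onto this subspace.

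The map $N$ is firmly nonexpansive, so $|\Delta|^2\le t\langle\varepsilon,\Delta\rangle\le t|P_J\varepsilon||\Delta|$. This gives $\langle\varepsilon,\Delta\rangle\le t|P_J\varepsilon|^2$. The quantity in the lemma equals $td-\langle\varepsilon,\Delta\rangle$, so it is at least $t(d-|P_J\varepsilon|^2)$.

A $\frac12$-net and Hoeffding's inequality give $\mathbb P(|P_J\varepsilon|>2s)\le5^{9\eta^{-2}}e^{-s^2/2}$. There are at most $(d+1)^{8\eta^{-2}}$ sets $J$. By a union bound, with probability at least $3/4$ they all satisfy $|P_J\varepsilon|^2\le C\eta^{-2}\log d=Cd\,\eta\log d$. ∎

The third lemma is a quantitative form of the principle that typical projections are Gaussian [13, 14].

**Lemma 3.** *Let $\eta\le1/4$, and let $(W,Y)$ be random in $\mathbb R^d\times\mathbb R$. Assume $|W|\le1$, $\|W\|_\infty\le\eta$ and $\mathbb EWW^\top\preceq\eta^2I$. Then*
$$\mathbb E_\varepsilon\sup_x\Big|\mathbb P\big(\langle\varepsilon,W\rangle+\sqrt{1-|W|^2}\,G+Y\le x\,\big|\,\varepsilon\big)-\mathbb P(G+Y\le x)\Big|\le C\eta\log(1/\eta).$$

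*Proof.* Let $\Delta_\varepsilon(t)$ be the difference of the two characteristic functions. The density of $G+Y$ is at most $\phi(0)$. Esseen's smoothing inequality [15, Chapter V] therefore bounds the supremum by
$$C\int_{|t|\le1/(2\eta)}\frac{|\Delta_\varepsilon(t)|}{|t|}\,dt+C\eta .$$
It suffices to show that $\mathbb E_\varepsilon|\Delta_\varepsilon(t)|^2\le C\eta^2\min(1,t^2)$ in this range of $t$.

Put $c(u)=e^{t^2|u|^2/2}\prod_i\cos(tu_i)$. For $|x|\le1$ we have $e^{-x^2/2-x^4}\le\cos x\le e^{-x^2/2}$. So for $\|u\|_\infty\le2\eta$ and $|u|\le2$,
$$0\le1-c(u)\le\min(1,16\eta^2t^4).$$
Let $(W',Y')$ be an independent copy of $(W,Y)$, and let $\omega=\langle W,W'\rangle$. Expanding the square and averaging over $\varepsilon$ gives
$$\mathbb E_\varepsilon|\Delta_\varepsilon(t)|^2=\mathbb E\,e^{it(Y-Y')}K,\qquad K=e^{-t^2}\big[e^{t^2\omega}c(W-W')-c(W)-c(W')+1\big].$$
Write $K=t^2e^{-t^2}\omega+K_1-K_2+K_3$, with the following terms.

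- $K_1=e^{-t^2}(e^{t^2\omega}-1-t^2\omega)$. Since $|\omega|\le1$, the power series gives $|K_1|\le\omega^2\min(1,t^4)$.
- $K_2=e^{-t^2(1-\omega)}(1-c(W-W'))\ge0$. It is at most $16\eta^2t^4e^{-t^2/2}$ if $\omega\le1/2$, and at most $4\omega^2\min(1,t^4)$ otherwise.
- $K_3=e^{-t^2}(2-c(W)-c(W'))$. It lies in $[0,32\eta^2t^4e^{-t^2}]$.

With $\Sigma=\mathbb EWW^\top$, we have $\mathbb E\omega^2=\operatorname{tr}\Sigma^2\le\eta^2$. The linear term contributes $t^2e^{-t^2}|\mathbb Ee^{itY}W|^2$, which is at most $\eta^2t^2e^{-t^2}$ by Cauchy–Schwarz. Summing these bounds proves the claim. ∎

We now prove (I). We may assume that $q=\infty$ and that $d$ exceeds an absolute constant. Fix $\ell\in\mathbb R$. No constant below depends on it.

**The classifier.** Put $\eta=d^{-1/3}$ and $M=2\sqrt{\log d}$. Define
$$n(y)=\max\{|y|,r\sqrt d/M\},\qquad\theta(y)=\frac y{n(y)},\qquad\bar\mu(y)=\frac{r\sqrt d}{n(y)}\le M.$$
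Apply Lemma 1 to $\Theta=\theta(Z)$, and set
$$W(y)=(1-\eta)\Pi\theta(y),\qquad s(y)=\sqrt{1-|W(y)|^2}\ge\sqrt\eta .$$
For $0<\mu\le M$, truncate the threshold:
$$\bar a(\mu)=\min\{M/2,\max\{a(\mu),\mu-M/2\}\}.$$
Since $\mu a'(\mu)=\mu-a(\mu)$, the function $\bar a$ is $M$-Lipschitz in $\log\mu$. For a sign vector $\varepsilon$, let $\delta=r\varepsilon/\sqrt d\in\mathcal B_\infty(r)$, and define
$$T(y)=\langle\varepsilon,W(y)\rangle+s(y)G-\bar a(\bar\mu(y)),\qquad f(y)=\mathbb P_G(T(y)\le0).$$

**Effect of the shift.** Suppose that $\varepsilon$ satisfies Lemma 2, that $|\langle\varepsilon,\theta(x)\rangle|\le M$, and that $|G|\le M$. Put $y=x+\delta$. Since $\delta/n(x)=\bar\mu(x)\varepsilon/d$,
$$\Big|\frac{n(y)^2}{n(x)^2}-1\Big|\le\frac{|2\langle x,\delta\rangle+r^2|}{n(x)^2}\le\frac{3M^2}d.$$
Hence $\theta(y)$ is within $3M^2/d$ of $y/n(x)=\theta(x)+\bar\mu(x)\varepsilon/d$. Apply Lemma 2 with $t=\bar\mu(x)/d$, and recall that $\Pi$ is 1-Lipschitz. The three terms of $T$ then satisfy
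$$\langle\varepsilon,W(y)-W(x)\rangle\ge\bar\mu(x)-CM\eta\log d-3M^2/\sqrt d,$$
$$|s(y)-s(x)|\le\frac{|\theta(y)-\theta(x)|}{\sqrt\eta}\le2M\eta,\qquad|\bar a(\bar\mu(y))-\bar a(\bar\mu(x))|\le\frac{CM^3}d.$$
Together these give
$$T(x+\delta)\ge T(x)+\bar\mu(x)-Ce_d.\tag{3}$$

**Choice of the vertex.** Write $\mu=r/\sqrt V\in(0,\infty]$ and $\bar\mu=\bar\mu(Z)=\min(\mu,M)$. Apply Lemma 3 to $W(Z)$ twice, with $Y=-\bar a(\bar\mu)$ and with $Y=\bar\mu-\bar a(\bar\mu)$. Hoeffding's inequality also gives
$$\mathbb E_\varepsilon\mathbb P_Z\big(|\langle\varepsilon,\theta(Z)\rangle|>M\big)\le2d^{-2}.$$
By Markov's inequality, with probability at least $1/2$ over $\varepsilon$ these three errors sum to at most $Ce_d$. Fix such an $\varepsilon$ that also satisfies Lemma 2. Using (3) and $\mathbb P(|G|>M)\le2d^{-2}$, we get
$$\pi f\ge\mathbb E\Phi(\bar a(\bar\mu))-Ce_d,\qquad\pi_\delta f\le\mathbb E\Phi(\bar a(\bar\mu)-\bar\mu)+Ce_d.$$

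**Removing the truncation.** When $V=0$, read $\Phi(a)=1$ and $\Phi(a-\mu)=0$. Since $\bar a(M)=M/2$, for every $\mu$ we have
$$\bar a(\bar\mu)\ge\min\{a(\mu),M/2\},\qquad\bar a(\bar\mu)-\bar\mu\le\max\{a(\mu)-\mu,-M/2\}.$$
As $\Phi(-M/2)\le d^{-1/2}$, it follows that
$$\pi f\ge\mathbb E\Phi(a)-Ce_d,\qquad\pi_\delta f\le\mathbb E\Phi(a-\mu)+Ce_d.\tag{4}$$

If $p>\mathbb P(V=0)$, choose $\ell$ by continuity so that $\mathbb E\Phi(a)=p$. Then
$$\mathbb E\Phi(a-\mu)=\mathbb Eh_\lambda(V)-\lambda(1-p)\le\mathcal G_V(p,r).$$
Otherwise $\mathbb E\Phi(a)\ge p$ for every $\ell$, and $\mathbb E\Phi(a-\mu)\to0\le\mathcal G_V(p,r)$ as $\ell\to-\infty$. In both cases, (1) and (4) prove (I). ∎

#### A.2.2 Proof for (II)

Let $F_d$ be the distribution function of $\sqrt d$ times one coordinate of a uniform unit vector. For $d\ge4$ its density is $c_d(1-x^2/d)_+^{(d-3)/2}$, where
$$c_d=\phi(0)\sqrt{2/d}\ \frac{\Gamma(d/2)}{\Gamma((d-1)/2)}\le\phi(0)\sqrt{1-1/d}.$$
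The ratio $F_d'/\phi$ is largest at $x^2=3$, where it is at most $e^{4/d}$. Hence $\sup|F_d-\Phi|\le4/d$.

By Stirling's formula, the ratio equals $1-(x^4-6x^2+3)/(4d)+O(d^{-2})$ locally uniformly. Integrating from $0$ gives, again locally uniformly,
$$F_d(x)=\Phi(x)+\frac{\phi(x)(x^3-3x)}{4d}+O(d^{-2}).\tag{5}$$

**Spherical classifiers.** Suppose that $\psi(v)=v-2m(v)/d$ is an increasing bijection of $[0,\infty)$, and write $\psi^{-1}(v)=v+2\tilde m(v)/d$. Let
$$f_\delta(y)=\mathbf 1\{|y-\delta|^2/d\ge\psi(|y|^2/d)\}.$$
Take $\delta$ uniform on the sphere of radius $r$, and fix $x$ with $|x|^2=dv>0$. Then $\langle x,\delta\rangle/(r\sqrt v)$ has law $F_d$. Expanding $|x\pm\delta|^2$ shows that the mean of $f_\delta(x+\delta)+\lambda(1-f_\delta(x))$ is
$$H_d(v)=F_d\Big(\frac{\tilde m(v)-r^2/2}{r\sqrt v}\Big)+\lambda F_d\Big(-\frac{m(v)+r^2/2}{r\sqrt v}\Big).\tag{6}$$
At $x=0$ the mean is $H_d(0)=0$. By Fubini's theorem, every $\pi$ satisfies
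$$\inf_{|\delta|=r}O_\lambda(\pi,\delta)\le\mathbb EH_d(V).\tag{7}$$

**A uniform bound.** We claim that for every $\lambda>0$,
$$\inf_{|\delta|=r}O_\lambda(\pi,\delta)\le\mathbb Eh_\lambda(V)+\frac{10\max(1,\lambda)}d.\tag{8}$$
This is trivial if $d\le10$ or $\ell>d/4$. Otherwise take $m(v)=\ell v$. Then $\tilde m(v)=\ell_{2/d}\,v$, where $\ell_t=\ell/(1-t\ell)$. Replacing $F_d$ by $\Phi$ in (6) costs at most $4(1+\lambda)/d$.

It remains to replace $\ell_{2/d}$ by $\ell$. Put $y=\ell_t/\mu-\mu/2$ for $0\le t\le2/d$. Then $\frac{d}{dt}\Phi(y)=\ell_t^2\phi(y)/\mu$.

- If $\ell<0$, then $|\ell_t|/\mu\le|y|$ and $2|\ell_t|\le y^2$. The derivative is at most $|y|^3\phi(y)/2\le1$.
- If $\ell\ge0$, then $x=\ell_t/\mu$ satisfies $x^2=xy+\ell_t/2$, so $x\le|y|+\sqrt{\ell_t/2}$. Since $\ell_t\le2\ell$, the derivative is at most $2\ell(0.25+0.4\sqrt\ell)\le e^\ell$.

This replacement costs at most $2\max(1,\lambda)/d$, which proves (8). Since $O_\lambda\le1$, the supremum defining $\mathcal D_\pi$ can be restricted to $\lambda\le1/(1-p)$. Part (II) follows. ∎

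#### A.2.3 Proof for (III)

Condition on $V$, and use that $h_\lambda$ is nonincreasing in $r$. This gives $O_\lambda(\pi',\delta)\ge\mathbb Eh_\lambda(V)$ for all $|\delta|\le r$. Take the supremum over $\lambda$ and apply Proposition 1. ∎

### A.3 Proof for Theorem 2 and Corollary 1

Fix $\lambda>0$ and write $h=h_\lambda$. By (2),
$$h'(v)=\frac\mu{2v}\,\phi\Big(\frac\ell\mu-\frac\mu2\Big),\qquad h''(v)=-\frac{h'(v)}{2v}\Big(3+\frac{\ell^2}{\mu^2}-\frac{\mu^2}4\Big).\tag{9}$$
So $h$ is increasing, first strictly convex and then strictly concave. The function $h-vh'$ starts at $0$, decreases, and then increases to a positive limit. It has a unique positive zero $v_*$, which lies in the concave region and maximizes $h(v)/v$.

The least concave majorant $\hat h$ is therefore linear on $[0,v_*]$ and equal to $h$ afterwards. By Jensen's inequality, $\mathbb EV\le1$ implies
$$\mathbb Eh(V)\le\hat h(1)=\max_{0<w\le1}wh(1/w).\tag{10}$$
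If $h(1)>h'(1)$, then $v_*<1$, and
$$h(v)<h(1)+h'(1)(v-1)\quad\text{for all }v\ge0,\ v\ne1.\tag{11}$$

Next, $\partial_\lambda h_\lambda(v)=\Phi(-a)$ is strictly decreasing in $\lambda$. For $\alpha\in(0,1)$, this gives
$$\sup_\lambda\{h_\lambda(v)-\lambda\alpha\}=\Phi(\Phi^{-1}(1-\alpha)-\mu),\tag{12}$$
with a unique maximizer. For $\alpha\ge1$ the supremum is $0$.

Let $V_w$ equal $1/w$ with probability $w$, and $0$ otherwise. By (10), and by exchanging the suprema over $\lambda$ and $w$,
$$\sup_{\mathbb EV\le1}\mathcal G_V(p,r)=\sup_w\mathcal G_{V_w}(p,r).$$
By (12) with $\alpha=(1-p)/w$, the right side is $\Psi(p,r)$. Theorem 2 now follows from Theorem 1(I) and (III).

For the corollary, solve $\mathcal G_{V_w}(p,r)=1/2$ for $r$. This shows that $\Psi(p,r)>1/2$ for $r<R(p)$, and $\Psi(p,r)<1/2$ for $r>R(p)$. The bounds on $\sup_\pi\rho_q(\pi)$ follow.

To compare $R(p)$ with $z=\Phi^{-1}(p)$, put $t=1/w\in[1,2)$ and
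$$g(t)=x(t)-y(t)-zt^{-1/2},\qquad x(t)=\Phi^{-1}(1-(1-p)t),\quad y(t)=\Phi^{-1}(t/2).$$
Then $g(1)=0$, and $R(p)>z$ exactly when $g$ is positive somewhere. We have
$$tg'(t)=-\frac{\Phi(-x)}{\phi(x)}-\frac t{2\phi(y)}+\frac z{2\sqrt t}.$$
The Mills ratio $\Phi(-x)/\phi(x)$ decreases in $x$, so all three terms decrease strictly in $t$. The same fact shows that $z_*$ is unique, and that $g'(1)\le0$ exactly when $z\le z_*$. In that case $g<0$ on $(1,2)$, which means
$$\mathcal G_{V_w}(p,z)<1/2\quad\text{for all }w<1.\tag{13}$$
If $z>z_*$, then $g'(1)>0$ and so $R(p)>z$.

Finally, $R(p)\le\sqrt2z$. Each fixed $w>1/2$ gives $\liminf_{p\to1}R(p)/z\ge w^{-1/2}$, so the ratio tends to $\sqrt2$. ∎

### A.4 Proof for Theorem 3

Put $\ell_0=z^2/2$ and $\lambda_0=e^{\ell_0}=\phi(0)/\phi(z)$. At $(r,\lambda)=(z,\lambda_0)$, the definition of $h$ and (9) give
$$h(1)=\tfrac12+\lambda_0(1-p),\qquad h'(1)=\tfrac12z\phi(0),\qquad h''(1)=-\tfrac34z\phi(0).$$
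Since $z<z_*$, we have $h(1)>h'(1)$, so (11) holds. Define
$$A_\gamma=\frac{z\phi(0)}8\Big(\frac{z^2}{\gamma^2}-3\Big),\qquad B_\gamma=\frac{z\phi(0)}4\Big(3+z^2-\frac{2z^2}\gamma\Big).$$

**Lemma 4.** *Let $r=r_d\to z$ and $\ell=\ell_d\to\ell_0$, and let $\tau_d$ be the tangent line at $v=1$ of the corresponding $h$. Suppose that $m=m_d$ converges in $C^1$ near $1$, with $m_d(1)=\ell_d+O(1/d)$ and $m_d'(1)\to\ell_0(1-1/\gamma)$. Then, as $d\to\infty$ and $v\to1$,*
$$H_d(v)=\tau_d(v)+(A_\gamma+o(1))(v-1)^2+\frac{B_\gamma+o(1)}d.$$

*Proof.* Let $b=(m(v)+r^2/2)/(r\sqrt v)$, so that $b\to z$ and $b-\mu\to0$. The identity $\tilde m(v)=m(v+2\tilde m(v)/d)$ gives
$$\frac{\tilde m(v)-m(v)}{r\sqrt v}=\frac{z^3(1-1/\gamma)+o(1)}{2d}.$$
By (5) and (6),
$$H_d(v)=\Phi(b-\mu)+\lambda\Phi(-b)+\frac{\phi(0)}d\Big(\frac{z^3(1-1/\gamma)}2+\frac{3z-z^3}4+o(1)\Big).$$
The last term is $(B_\gamma+o(1))/d$. Expanding (2) about its minimizer shows that the first two terms sum to
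$$h(v)+\big(\tfrac12z\phi(0)+o(1)\big)(b-a)^2.$$
Here
$$b-a=\frac{m(v)-\ell v}{r\sqrt v}=-\Big(\frac z{2\gamma}+o(1)\Big)(v-1)+O(1/d).$$
Substituting $h(v)=\tau_d(v)-(\frac38z\phi(0)+o(1))(v-1)^2$ completes the proof. ∎

**Locating the multiplier.** Let $r_d=z+c/d$. Suppose that, for infinitely many $d$, there are $\pi_d\in\mathcal P_d$ and $\lambda_d$ with
$$\inf_{|\delta|=r_d}O_{\lambda_d}(\pi_d,\delta)-\lambda_d(1-p)>\tfrac12.\tag{14}$$
Such a $\lambda_d$ exists whenever $\rho^{\rm dual}(\pi_d)>r_d$. By the single-point case of Proposition 1, it also exists whenever $\pi_d$ is rotation-invariant and $\rho_2(\pi_d)>r_d$.

Necessarily $\lambda_d\in[1/2,1/(1-p)]$. Let $\lambda$ be a limit point. By (8) and (10), some $w\in[1/2,1]$ satisfies $wh_\lambda(1/w)-\lambda(1-p)\ge1/2$ at $r=z$. Then (13) forces $w=1$, and uniqueness in (12) forces $\lambda=\lambda_0$. Hence $\lambda_d\to\lambda_0$. By (12) we also have
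$$\tau_d(1)-\lambda_d(1-p)\le\Phi(z-r_d)=\frac12-\frac{c\,\phi(0)+o(1)}d.\tag{15}$$

**Upper bound for all distributions.** Fix $\gamma>z/\sqrt3$, so that $A_\gamma<0$. Let $\chi$ be smooth, with values in $[0,1]$, equal to $1$ near $1$, and supported in $[1-\kappa,1+\kappa]$ for a small $\kappa>0$. Take
$$m_d(v)=\ell_dv-(\ell_0/\gamma)\,\chi(v)(v-1).$$
For large $d$, the corresponding $\psi$ is an increasing bijection of $[0,\infty)$.

The functions $H_d$ converge uniformly on bounded sets to a continuous function $H_\infty$. This includes neighborhoods of $v=0$, where both arguments in (6) tend to $-\infty$. Let $\tau_\infty=\lim\tau_d$. Outside the support of $\chi$, we have $H_\infty=h<\tau_\infty$ by (11). On the support, the expansion of (2) used in Lemma 4 gives
$$H_\infty(v)-\tau_\infty(v)\le(A_\gamma+O(\kappa))(v-1)^2,$$
uniformly in the choice of $\chi$, because $0\le\chi\le1$. So for small $\kappa$, we have $H_\infty(v)<\tau_\infty(v)$ at every $v\ne1$.

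Moreover, $H_d\le1+\lambda_d$, and the slope of $\tau_d$ has a positive limit. Thus, outside any fixed neighborhood of $1$, the difference $H_d-\tau_d$ is eventually below a negative constant. Near $1$ we use Lemma 4. Together these give
$$\sup_{v\ge0}\,(H_d(v)-\tau_d(v))\le\frac{B_\gamma+o(1)}d.$$
Since $\mathbb EV\le1$, we obtain $\mathbb EH_d(V)\le\tau_d(1)+(B_\gamma+o(1))/d$. Now (7), (14) and (15) imply $c\le B_\gamma/\phi(0)$. Letting $\gamma\downarrow z/\sqrt3$ gives
$$c\le\frac{z(z-\sqrt3)^2}4,$$
which is the upper bound in (II).

**The radius of $\pi^\gamma$.** Now let $\gamma>0$ be arbitrary. The density of $\pi^\gamma$ is proportional to $\exp(-\frac d2U(|x|^2/d))$, where
$$U(v)=(1-1/\gamma)\log v+v/\gamma,\qquad U'(1)=1,\quad U''(1)=-(1-1/\gamma).$$
The infimum defining $O_\lambda$ is attained by the likelihood-ratio classifier
$$\mathbf 1\{U(|y-\delta|^2/d)\ge U(|y|^2/d)-2\ell/d\}.$$
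Near $v=1$, this is the spherical classifier with $\psi(v)=U^{-1}(U(v)-2\ell/d)$. Its function $m_d$ equals $\ell/U'+O(1/d)$ in $C^1$, so it satisfies the hypotheses of Lemma 4.

For bounded $|\delta|$ and $V$ near $1$, we have $|Z\pm\delta|^2/d=V+O(d^{-1/2})$. So formula (6) applies when $V$ lies in a small interval $I$ around $1$. The gamma tails outside $I$ are exponentially small. By rotation invariance,
$$O_\lambda(\pi^\gamma,\delta)=\mathbb E[H_d(V);V\in I]+o(1/d).\tag{16}$$
Use Lemma 4 with $\mathbb EV=1$ and $\operatorname{Var}V=2\gamma/d$, and then shrink $I$. Whenever $(|\delta|,\lambda)\to(z,\lambda_0)$, this gives
$$O_\lambda(\pi^\gamma,\delta)=\tau_d(1)+\frac{\phi(0)c_\gamma+o(1)}d,\tag{17}$$
where
$$c_\gamma=\frac{2\gamma A_\gamma+B_\gamma}{\phi(0)}=\frac z4(1-\gamma)\Big(3-\frac{z^2}\gamma\Big).$$
By (14), (15) and (17), both $\rho^{\rm dual}(\pi^\gamma)$ and $\rho_2(\pi^\gamma)$ are at most $z+(c_\gamma+o(1))/d$.

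For the converse, fix $c<c_\gamma$ and take $\lambda=\lambda_0$. The density need not be radially decreasing, so we must check the whole ball. Take any sequence with $|\delta_d|\le z+c/d$, and pass to a subsequence on which $|\delta_d|\to r'\in[0,z]$.

- If $r'<z$, then (6) and (16) show that $O_{\lambda_0}$ tends to $h_{\lambda_0}(1)$ evaluated at $r=r'$, read as $1$ when $r'=0$. This limit strictly exceeds $\frac12+\lambda_0(1-p)$.
- If $r'=z$, note that $h_{\lambda_0}(1)$ decreases in $r$, with derivative $-\phi(0)$ at $r=z$. Then (17) gives $O_{\lambda_0}\ge\frac12+\lambda_0(1-p)+(\phi(0)(c_\gamma-c)+o(1))/d$.

Hence $\mathcal D_{\pi^\gamma}(p,\mathcal B_2(z+c/d))>1/2$ for all large $d$. This proves (I) for both radii, since $\mathcal D\le\mathcal L$. At $\gamma=z/\sqrt3$ we have $c_\gamma=z(z-\sqrt3)^2/4$, which completes (II). ∎

**Remark** For $z\ne\sqrt3$, take $\gamma=z/\sqrt3$ and $c=0$ in the last step. The dual bound then exceeds $\Psi(p,z)=1/2$ by a positive multiple of $1/d$. So the order $1/d$ in Theorem 1(II) is sharp.

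### A.5 Proof for Proposition 2

We apply the differential method of [4] to noise whose score has a stable law. By inclusion of balls, we may assume $1<q<2$.

A symmetric $q$-stable variable is integrable and can be written as $\xi=SG$, with $S>0$ independent of the standard normal $G$. Scale it so that $\mathbb ES=1$. Let $Q$ be its quantile function, and put
$$J(\alpha)=\int_0^\alpha Q(1-t)\,dt=\sup\{\mathbb E[\xi g]:0\le g\le1,\ \mathbb Eg=\alpha\}.$$
Taking $g=\mathbf 1\{G>\Phi^{-1}(1-\alpha)\}$ gives $J(\alpha)\ge\phi(\Phi^{-1}(\alpha))$. Equality holds at $\alpha=1/2$. The inequality is strict near $0$ and $1$, because $\xi$ has polynomial tails.

Define a symmetric distribution function $F_0$ by $F_0^{-1}(\alpha)=\int_{1/2}^\alpha dt/J(t)$. Then $|F_0^{-1}|\le|\Phi^{-1}|$, strictly near the endpoints, so $F_0$ has variance $s^2<1$. Its density $J\circ F_0$ is absolutely continuous with integrable derivative. For $X\sim F_0$, the score $J'(F_0(X))$ has the law of $\xi$.

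Let $\pi$ be the product measure, with independent scores $\xi_1,\dots,\xi_d$. By stability, $\sum_i\delta_i\xi_i$ has the law of $\|\delta\|_q\,\xi$. Therefore
$$\frac d{dt}\pi_{t\delta}f=-\mathbb E\Big[f(Z+t\delta)\sum_i\delta_i\xi_i\Big]\ge-\|\delta\|_q\,J(\pi_{t\delta}f).$$
So, while $\pi_{t\delta}f\in(0,1)$, the quantity $F_0^{-1}(\pi_{t\delta}f)$ decreases at rate at most $\|\delta\|_q$. This certifies the radius $F_0^{-1}(p)$.

Rescaling to variance one gives $F^{-1}=F_0^{-1}/s$. Since $J(1/2)=\phi(0)$, we have $F^{-1}(p)/\Phi^{-1}(p)\to1/s>1$ as $p\downarrow1/2$. ∎
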